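# Telling Networks from Factors in Short Panels

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many observations are needed to distinguish a partial correlation network from a factor model. The panel consists of $T$ independent Gaussian observations on $n$ series. The network is a latent weighted stochastic block model with edge probabilities of order $d/n$, where $\log n\ll d\ll n$, and tests may not depend on the units or the ordering of the series. If $T\ll d$, the network is observationally equivalent to a model with one factor per community. Against exact factor models with $R\ll n/d$ factors and evenly spread loadings, where $R$ is at least the number of communities, the critical sample size is $d\min(R,d)^{1/3}$. For $R=O(d)$ the same threshold holds with arbitrary loadings. For $1\ll R\ll\min(d,n/d)$ we derive the exact asymptotic power envelope and attain it with a test based on triangles of correlations.

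## 1 Introduction

Co-movement in a large panel has two standard explanations: the series respond to common factors, or they interact along the links of a network. The two have different implications for how shocks propagate, and neither the factors nor the links are observed.

Brownlees, Guðmundsson and Lugosi (2022), henceforth BGL, propose a model in which the two explanations come very close. Partial correlations are determined by a latent random graph with $k$ communities, and BGL recover the communities from $k$ principal components when $n/T\to0$. They observe that their model resembles a block factor model, although its graph can be far sparser. This raises a question that comes before community detection. When do the data contain any evidence that there is a network, rather than a few more weak factors?

In this work we answer the question for serially independent Gaussian panels. We assume that all edge probabilities are of order $d/n$ with $\log n\ll d\ll n$, and we consider tests that ignore the units and the ordering of the series. There are three main results.

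First, if $T\ll d$, the standardised panel is asymptotically indistinguishable from one generated by a block factor model with $k$ factors. This is so even though the squared Frobenius distance between the two correlation matrices diverges.

Second, further factors prolong the imitation according to a cube-root law. Let $\eta\asymp1/d$ be the average sum of squared partial correlations of a series, as defined in (2) below. If $1\ll R\ll\min(d,n/d)$ and $T\asymp dR^{1/3}$, the largest asymptotic power of a level-$\alpha$ test of the exact $R$-factor model is
$$\Phi\Big(\sqrt{(T\eta)^3/(6R)}-z_\alpha\Big).$$
A polynomial-time test attains this power against each of our block models. Its size is controlled over all loadings, however weak or strong.

Third, for evenly spread loadings the cube-root law ends at $R\asymp d$. Once $T\gg d^{4/3}$, such models can be rejected for any $R=o(n/d)$. All of these sample sizes are $o(n)$. They are also $o(d^2)$, so every individual partial correlation is much smaller than its standard error.

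Three strands of the literature are relevant. The first compares factors with networks. Chudik, Pesaran and Tosetti (2011) represent spatial dependence by a diverging number of weak factors. Van Bork et al. (2021) and Mlikota (2026) study equivalences between the two classes of models, while Chandrasekaran, Parrilo and Willsky (2012) and Farnè (2026) study the separation of latent variables from links. Juodis and Reese (2022), Fan, Masini and Medeiros (2023) and Pesaran and Xie (2023) test for dependence in the residuals of an estimated factor model. Pesaran and Xie note in their Remark 7 that their test cannot tell omitted factors from network dependence. We are not aware of an earlier threshold or power envelope for making this distinction.

The second strand concerns optimal tests of a spherical covariance matrix (Cai and Ma, 2013; Onatski, Moreira and Hallin, 2014). We borrow the cycle statistics of Kong and Valiant (2017) and Banerjee and Ma (2018). In our problem, however, both hypotheses are easily distinguished from sphericity when $T\gg d$.

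The third is the transition from Wishart to Wigner matrices, in which triangles also produce a cubic law (Jiang and Li, 2015; Bubeck, Ding, Eldan and Rácz, 2016; Rácz and Richey, 2019). There the matrix is observed. Here it is latent, and under the alternative it is the inverse of a sparse, degree-normalised random matrix. To handle this we adapt the interpolation of Franz and Leone (2003) from free energies to total variation, and combine it with Lindeberg replacement (Chatterjee, 2006).

Section 2 presents the model, the test and the theorems, and Section 3 concludes. All proofs are in the Appendix.

## 2 Methodology

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\operatorname{off}(X)$ for $X$ with its diagonal set to zero. Limits are taken as $n\to\infty$, and $a\ll b$ means $a=o(b)$. The standard normal distribution function is $\Phi$, and $z_\alpha=\Phi^{-1}(1-\alpha)$ for $\alpha\in(0,1)$.

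**Definition 1 (Network Model, after BGL).** Let $Z$ be an $n\times k$ community membership matrix, $\Theta$ a positive diagonal matrix and $B$ a symmetric $k\times k$ matrix. Each pair $i\ne j$ is an edge independently with probability $\pi_{ij}=[\Theta ZBZ'\Theta]_{ij}$. Edges carry i.i.d. weights in $[\underline w,1]$, where $\underline w>0$, with first two moments $\mu_1,\mu_2$. Let $A$ be the weighted adjacency matrix and $D$ the degree matrix. Given the graph, $Y_1,\dots,Y_T$ are i.i.d. centred Gaussian vectors with precision matrix
$$\frac{1+\phi}{\sigma^2}\big(I-\beta D^{-1/2}AD^{-1/2}\big),\qquad \beta=\frac{\phi}{1+\phi}\in(0,1).\tag{1}$$

Equation (1) is equation (2) of BGL. Any convention may be used if a vertex is isolated. Expectation over both the graph and the sample is denoted by $\mathbb E_{\rm net}$.

**Assumption 1.** (i) $k$, $\phi$, $\sigma^2$ and the law of the weights are fixed, and $B$ is positive semidefinite. (ii) For a constant $C_0$ and all $i,j$, including $i=j$, we have $d/(C_0n)\le\pi_{ij}\le C_0d/n$. (iii) $\log n\ll d\ll n$.

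Let $\bar d_i=\mu_1\sum_{j\ne i}\pi_{ij}$ be the expected degree. We measure the strength of the network by
$$\eta=\frac{\beta^2\mu_2}{n}\sum_{i\ne j}\frac{\pi_{ij}}{\bar d_i\bar d_j}\asymp\frac1d.\tag{2}$$
For an unweighted graph with all expected degrees equal to $d$, we have $\eta=\beta^2/d$.

**Definition 2 (Factor Model).** The class $\mathcal F_R$ consists of the matrices $\Sigma=\Omega+\Lambda$, where $\Omega$ is positive diagonal and $\Lambda$ is positive semidefinite of rank at most $R$. The subclass $\mathcal F_R(\kappa)$ has *evenly spread loadings*: the largest of the communalities $\Lambda_{ii}/\Sigma_{ii}$ is at most $\kappa$ times their average. Under the null hypothesis, $Y_1,\dots,Y_T$ are i.i.d. $N(0,\Sigma)$.

A test is a measurable function $\psi$ of the sample with values in $[0,1]$. Its size over a class is the supremum of $\mathbb E_\Sigma\psi$ over that class, and its power is $\mathbb E_{\rm net}\psi$. A test is *unit-free* if it is unchanged when each series is multiplied by its own positive constant. It is *invariant* if it is also unchanged when the series are reordered. Both null classes are preserved by these operations.

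### 2.1 The Triangle Test

A few factors can generate a large sum of squared correlations only through large positive eigenvalues. These leave a mark on the sum over triangles.

**Lemma 1.** *Let $\Gamma=\Omega+\Lambda\in\mathcal F_R$ have diagonal entries at most $4/3$. Put $M=\operatorname{off}(\Gamma)$ and $b=\operatorname{tr}\Lambda^3$. For every $\varepsilon\in(0,1)$,*
$$\operatorname{tr}M^2\le R^{1/3}b^{2/3},\qquad \operatorname{tr}|M|^3\le8b,\qquad \operatorname{tr}M^3\ge(1-\varepsilon/2)b-38R/\varepsilon^2.$$

The network has bounded eigenvalues and $\operatorname{tr}M^2\approx n\eta$, which is incompatible with these inequalities when $R\ll n/d$. The test looks for this violation.

> **Algorithm 1** The Triangle Test
>
> INPUT: The sample, the number of factors $R$, a slack $\varepsilon\in(0,1)$ and a critical value $z$.
>
> PROCEDURE:
> 1. Divide each series by its root mean square over the first $\lceil\sqrt{T\log n}\rceil$ periods. Discard these periods, leaving $T_1$ observations.
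> 2. Set $V_t=\operatorname{off}(Y_tY_t')$. Let $\hat a_2$ and $\hat a_3$ be the averages of $\operatorname{tr}(V_sV_t)$ and $\operatorname{tr}(V_rV_sV_t)$ over distinct periods.
> 3. Compute $W=(1-\varepsilon)R^{-1/2}\max(\hat a_2,0)^{3/2}-\hat a_3-40R/\varepsilon^2$.
>
> OUTPUT: Reject the factor model if $W>z\sqrt6\,(n/T_1)^{3/2}$.

The test is invariant. It estimates no factor, community or edge.

### 2.2 Theory

A *block factor model* is a member of $\mathcal F_k$ with $\Lambda=\tilde\Theta Z\tilde BZ'\tilde\Theta$, where $\tilde\Theta$ is diagonal and $\tilde B\succeq0$. In such a model each series loads only on the factor of its own community, and the factors may be correlated.

**Theorem 1 (Observational Equivalence).** *Suppose Assumption 1 holds and $T=o(d)$. There are a constant $\kappa_0\ge2$ and a random block factor model $\Sigma^\circ\in\mathcal F_k(\kappa_0)$ such that*
$$\sup_{\psi\text{ unit-free}}\big|\mathbb E_{\rm net}\psi-\mathbb E\,\mathbb E_{\Sigma^\circ}\psi\big|\to0.$$

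Equivalently, the total variation distance between the two laws of the standardised panel vanishes. The tests in Theorem 1 may use the true communities. Our main result describes what happens when more factors are allowed.

**Theorem 2 (Power Envelope).** *Suppose Assumption 1 holds, $1\ll R\ll\min(d,n/d)$, and*
$$\sqrt{(T\eta)^3/(6R)}\to\delta\in(0,\infty).$$

*(a) Any invariant tests with size at most $\alpha+o(1)$ over $\mathcal F_R(2)$ have power at most $\Phi(\delta-z_\alpha)+o(1)$.*

*(b) The triangle test with $z=z_\alpha$ and fixed $\varepsilon$ has size at most $\alpha+o(1)$ over all of $\mathcal F_R$. Its power converges to $\Phi((1-\varepsilon)\delta-z_\alpha)$.*

*In particular, the envelope is attained if $\varepsilon\to0$ slowly enough.*

The envelope depends on the communities, degrees and weights only through $\eta$. The next theorem gives the order of the threshold for every $k\le R=o(n/d)$, including bounded $R$.

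**Theorem 3 (Critical Sample Size).** *Suppose Assumption 1 holds, $k\le R=o(n/d)$, and $\kappa\ge\kappa_0$ is fixed. Let*
$$T^*=d\,\min(R,d)^{1/3}.$$

*(a) If $T\ll T^*$, the power of any invariant test exceeds its size over $\mathcal F_R(\kappa)$ by at most $o(1)$.*

*(b) If $T\gg T^*$, there is an invariant polynomial-time test whose size over $\mathcal F_R(\kappa)$ tends to zero and whose power tends to one. If $T\gg dR^{1/3}$, the same is true over all of $\mathcal F_R$.*

### 2.3 Discussion

Theorem 3 can be read as counting the evenly loaded factors needed to imitate a network.

| Length of the panel | Factors needed |
|---|---|
| $T\ll d$ | at most $k$ |
| $d\ll T\ll d^{4/3}$ | threshold at $(T/d)^3$, provided this is $o(n/d)$ |
| $T\gg d^{4/3}$ | no number $o(n/d)$ suffices |

The cross-sectional dimension does not enter $T^*$. For a given degree, adding series therefore does not compensate for a short sample. The scale $n/d$ is a natural upper limit for $R$, because $n/d$ disjoint equicorrelated groups form both a factor model and a network of degree about $d$.

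The lower bounds are proved in three moves. We first cut the edges of the graph gradually. Each edge is replaced by two diagonal terms that reproduce its effect on its endpoints, and a Gaussian matrix accounts for the fluctuations that are lost. The diagonal terms must be matched in law, since a small bias repeated over $n$ series would be detectable. We then use invariance to equalise the variances of the Gaussian matrix. Last, we exchange this matrix for factors, one at a time. The first move costs $T^{3/2}/d^2$ and the last $(T/d)^{3/2}/\sqrt R$, which explains the two branches of $T^*$.

Our setting is narrower than that of BGL, who allow serial dependence, non-Gaussian tails and more heterogeneous graphs. Their sampling assumptions cover independent Gaussian data, so the impossibility results apply within their framework. We have not shown that the tests remain valid in all of it. For $R\gg d$ with unrestricted loadings, our results only place the threshold between $d^{4/3}$ and $dR^{1/3}$.

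### 2.4 Testing in the Presence of Common Factors

BGL also consider $Y_t=QF_t+\epsilon_t$, where $\epsilon_t$ follows the network model. We take the $F_t$ to be i.i.d. $N(0,I_r)$ and independent of everything else. Pervasive factors of this kind do not increase the sample size that suffices for the triangle test.

**Theorem 4.** *Suppose Assumption 1 holds, $r$ is fixed and known, and the deterministic matrix $Q$ has bounded entries and satisfies $Q'Q\succeq cnI_r$ for some $c>0$. If $1\le R=o(n/d)$ and $T\gg dR^{1/3}$, there is a polynomial-time test whose size over $\mathcal F_R$ tends to zero and whose power against this model tends to one.*

The test first regresses out weighted cross-sectional averages, as in Pesaran (2006) and Fan and Liao (2022).

## 3 Conclusion

In the Gaussian model studied here, a panel much shorter than the degree of the network gives no way to prefer the network to a block factor model. Longer panels can rule out a number of factors that grows like $(T/d)^3$, as long as this is $o(n/d)$. In the range of Theorem 2 the triangle test does so with optimal power. The existence of the network can thus be established while each of its partial correlations is still far below the noise level.

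## A Proofs of Main Results

### A.1 Preliminaries

The constants $c,C$ depend only on those in Assumption 1, and all bounds are uniform in $\psi$. A quantity is *negligible* if it is $O(n^{-a})$ for every $a$. In A.1 and A.2 we always have $T\le n$.

Let $E_i$ be the matrix with a single one in position $(i,i)$. For a pair $e=\{i,j\}$, let $J_e=J_{ij}$ have ones in positions $(i,j)$ and $(j,i)$. These matrices form an orthogonal basis of the symmetric matrices. Tensors carry the Euclidean norm, also written $\|\cdot\|_F$.

For variances $v=(v_e)$, let $G(v)=\sum_e\sqrt{v_e}\,g_eJ_e$ with i.i.d. standard normal $g_e$. If $\max_e v_e=O(1/(nd))$, then $\|G(v)\|=O(d^{-1/2})$ outside a negligible event. We use the heat equation
$$\partial_{v_e}\mathbb Ef(G(v))=\tfrac12\mathbb E\nabla^2f(G(v))[J_e^{\otimes2}].\tag{3}$$

Arrange the sample as an $n\times T$ matrix, and let $U$ be a standard Gaussian matrix of this size. Put $\Psi(\Sigma)=\mathbb E\psi(\Sigma^{1/2}U)$. The Hermite tensors are defined by
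$$e^{\langle x,U\rangle-\|x\|_F^2/2}=\sum_m\langle H_m(U),x^{\otimes m}\rangle/m!.$$
They satisfy $\mathbb E\langle H_m(U),\mathcal M\rangle^2\le m!\|\mathcal M\|_F^2$ (Janson, 1997).

**Lemma 2.** *Let $\mathcal M$ be a tensor of order $m$ over the symmetric matrices. Let $\tilde{\mathcal M}$ be its image when $X\mapsto\Sigma^{-1/2}X\Sigma^{-1/2}$ is applied to each factor. Then*
$$\nabla^m\Psi(\Sigma)[\mathcal M]=2^{-m}\mathbb E\big[\psi(\Sigma^{1/2}U)\langle H_{2m}(U),\tilde{\mathcal M}\otimes I_T^{\otimes m}\rangle\big],\tag{4}$$
$$|\nabla^m\Psi(\Sigma)[\mathcal M]|\le m!\,\big(\sqrt T\|\Sigma^{-1}\|\big)^m\|\mathcal M\|_F.\tag{5}$$

*Proof.* Differentiating the Gaussian density in the direction $X$ is the same as applying $\frac12\sum_{t,i,j}X_{ij}\partial_{y_{it}}\partial_{y_{jt}}$ to it. Iterating and whitening gives (4). Cauchy–Schwarz and $(2m)!\le4^m(m!)^2$ give (5). ∎

By (5), if $\Sigma\succeq cI$, the Taylor series of $\Psi$ at $\Sigma$ converges to $\Psi$ for increments of Frobenius norm $o(T^{-1/2})$.

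Some of our random matrices fail to be positive definite on negligible events. Fix a large constant $C_2$ and a smooth function $\chi_0$ with values in $[0,1]$ that equals one on $[0,C_2]$ and zero beyond $2C_2$. Put $\chi(X)=\chi_0(\operatorname{tr}X^{-1}/n)$ if $X\succ0$ and $\chi(X)=0$ otherwise, and let $\bar\Psi=\chi\Psi$. Then $\bar\Psi=\Psi$ on $\{X\succeq I/C_2\}$. On the support of $\chi$ we have $\|X^{-1}\|\le2C_2n$, so derivatives of $\bar\Psi$ of any fixed order are bounded by a power of $n$. Negligible events may therefore be discarded in expectations of such derivatives, and we do so without comment.

**Lemma 3.** *Let*
$$\mathcal N(U)=\frac1{\sqrt{6n^3T^3}}\sum U_{ir}U_{jr}U_{js}U_{ls}U_{lt}U_{it},$$
*where the sum is over distinct $i,j,l$ and distinct $r,s,t$. If $n,T\to\infty$, then $\mathcal N(U)$ converges to $N(0,1)$ in distribution and in all moments.*

*Proof.* This is the usual moment argument for signed cycles. The summands are hexagons in the complete bipartite graph, each counted six times, so the variance tends to one. A product of $m$ hexagons has mean zero unless every edge used is used at least twice. In that case it has at most $3m/2$ vertices on each side. Only configurations with equality on both sides contribute to the limit. In these, each vertex lies in exactly two hexagons, which must share both of their edges at that vertex and hence coincide. Only pairings remain, and they give the Gaussian moments. ∎

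### A.2 The Lower Bounds

Call a pair $(\Lambda,v)$ *admissible* if $I+\Lambda$ is a block factor model and, uniformly in $i,j$,
$$c/n\le\Lambda_{ii}\le C/n,\qquad v_{ij}=(1+o(1))\,\beta^2\mu_2\pi_{ij}/(\bar d_i\bar d_j).$$
Here the $o(1)$ is bounded by a deterministic sequence.

**Lemma 4 (Cutting the Edges).** *If $T\ll\min(d^{4/3},\sqrt{nd})$, there is a random admissible pair such that every unit-free test satisfies*
$$\mathbb E_{\rm net}\psi=\mathbb E\bar\Psi(I+\Lambda+G(v))+o(1).$$

*Proof.* Write $p=d/n$, $P=\mu_1\Theta ZBZ'\Theta$ and $\Delta=\operatorname{diag}(\bar d_i/d)$. Let $C_1$ be a constant exceeding $2\|\Delta^{-1}\|/(1-\beta)$. For $s\in[0,C_1]$ define
$$a(w,s)=\frac wd-\frac{\beta^2w^2s}{d(d+ws)}.$$
Both $a(w,s)-w/d$ and $\partial_sa(w,s)$ are $O(d^{-2})$.

**Step 1: the path.** Give each pair an independent uniform mark in $[0,1]$. At time $u$, an edge is *cut* if its mark is at most $u$ and *intact* otherwise. Set $X_e(u)=0$ if $e=\{i,j\}$ is not an edge. For an edge of weight $w$, let $X_e(u)$ equal
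$$X_e^{\rm in}=\frac wd(E_i+E_j-\beta J_e)\qquad\text{or}\qquad X_e^{\rm cut}=a(w,\xi_{e,j})E_i+a(w,\xi_{e,i})E_j,$$
according to its state. Define
$$K(u)=\sum_eX_e(u)-\frac{u\beta}d\operatorname{off}(P).$$
Let $\bar S_j(u)=\min\{[K(u)^{-1}]_{jj},C_1\}$ if $K(u)\succ0$, and $\bar S_j(u)=C_1$ otherwise.

The variables $\xi$ are defined recursively. Suppose the mark of $e$ lies in $(u',u'+n^{-4}]$, where $u'$ is a multiple of $n^{-4}$. Then $\xi_{e,i}$ and $\xi_{e,j}$ are fresh independent draws from the *laws* of $\bar S_i(u')$ and $\bar S_j(u')$. These laws are deterministic, so different pairs remain independent.

Let $G=G(v^0)$ be independent of all this, with $v^0_{ij}=\beta^2\mu_2\pi_{ij}d^2/(\bar d_i\bar d_j)^2$. Put
$$F(K,X)=\chi(K)\bar\Psi(K^{-1}+X),\qquad f(u)=\mathbb EF(K(u),\sqrt uG).$$
The derivatives of $F$ are again polynomially bounded. The matrix $K(0)=(D-\beta A)/d$ is a diagonal rescaling of (1). Hence $f(0)=\mathbb E_{\rm net}\psi+o(1)$.

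Call the configuration at time $u$ *good* if $\|G\|\le Cd^{-1/2}$ and, at each vertex, the total intact weight and the total cut weight are within $d(\log n/d)^{1/4}$ of their means. By Bernstein's inequality the complement is negligible, uniformly in $u$. In a good configuration, row $i$ of $K(u)$ has diagonal entry $\Delta_{ii}+o(1)$ and absolute off-diagonal sum $\beta\Delta_{ii}+o(1)$. Therefore
$$S=K(u)^{-1}\qquad\text{and}\qquad\Sigma=S+\sqrt uG$$
have eigenvalues in $[c,C_1]$. Expectations involving $S$ are restricted to the good event. Summing entrywise second moments of $K(u)-\Delta$ and of $G$ gives
$$\mathbb E\|S-\Delta^{-1}\|_F^2+\mathbb E\|\Sigma-\Delta^{-1}\|_F^2\le Cn/d.\tag{6}$$
We show that $f'(u)=o(1)$ uniformly between grid points.

**Step 2: the derivative.** Let $\lambda_e=\pi_e(1-\pi_e)^{-1}\mathbf 1\{e\text{ is not an edge}\}$. By independence, for any bounded $h$,
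$$\pi_e\mathbb Eh(K(u)-X_e(u))=\mathbb E[\lambda_eh(K(u))].$$
The derivative of the law of $X_e(u)$ is $\pi_e$ times the law of $X_e^{\rm cut}$ minus $\pi_e$ times that of $X_e^{\rm in}$. Suppressing the second argument of $F$, we find that $f'(u)$ is the expectation of
$$\sum_e\lambda_e\mathbb E_*\Big[F(K+X_e^{\rm cut})-F(K+X_e^{\rm in})-\frac{\beta\mu_1}d\partial_{J_e}F(K+X_e^*)\Big]+\frac12\sum_ev_e^0\nabla^2\Psi(\Sigma)[J_e^{\otimes2}],\tag{7}$$
up to a negligible error. Here $\mathbb E_*$ averages over a fresh weight, fresh variables $\xi_i,\xi_j$ with the laws in force at time $u$, and a fresh copy $X_e^*$ of $X_e(u)$.

Put $\tau(X)=X(I+SX)^{-1}$, so that $(K+X)^{-1}=S-S\tau(X)S$. Suppose $X=O(1/d)$ is supported on the $2\times2$ block of $e$. Then $\tau(X)$ is supported on the same block and depends only on that block of $S$. Moreover,
$$\tau(X)=X+O(d^{-2}),\qquad\partial_{J_e}\tau(X)=J_e+O(\|X\|).\tag{8}$$
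Define the linear functionals
$$\ell_m[X_1\otimes\dots\otimes X_m]=\frac{(-1)^m}{m!}\nabla^m\Psi(\Sigma)[SX_1S\otimes\dots\otimes SX_mS].$$
By (5), $|\ell_m[\mathcal M]|\le(C\sqrt T)^m\|\mathcal M\|_F$. Since $\sqrt T/d\to0$, the first sum in (7) equals
$$\sum_{m\ge1}\ell_m\Big[\sum_e\lambda_e\mathcal M_{e,m}\Big],\qquad \mathcal M_{e,m}=\mathbb E_*\Big[\tau(X_e^{\rm cut})^{\otimes m}-\tau(X_e^{\rm in})^{\otimes m}-\frac{\beta\mu_1}d\partial_{J_e}(\tau^{\otimes m})(X_e^*)\Big].$$
The *pure part* of $\mathcal M_{e,m}$ is its projection on $E_i^{\otimes m}$ and $E_j^{\otimes m}$. The remainder is its *mixed part*.

**Step 3: mixed parts.** The mixed parts of different pairs are orthogonal, and $(\sum_e\lambda_e^2)^{1/2}\le Cd$. By (8), the mixed part has norm $O(d^{-2})$ for $m=1$ and at most $(C/d)^m$ for $m\ge3$. Since $X_e^*\ne0$ with probability $O(p)$, for $m=2$ it equals
$$\frac{\mu_2}{d^2}\Big[\beta(E_i+E_j)\otimes J_e+\beta J_e\otimes(E_i+E_j)-\beta^2J_e^{\otimes2}\Big]+O(d^{-3}+pd^{-2}).\tag{9}$$
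Apart from the bracket in (9), the mixed parts thus contribute $O(\sqrt T/d+T/n+T^{3/2}/d^2)$.

Consider the term $J_e^{\otimes2}$ in (9). As $\mathbb E\sum_e(\lambda_e-\pi_e)^2\le Cn^2p^3$, replacing $\lambda_e$ by $\pi_e$ costs $O(T/\sqrt{nd})$. Adding the last sum in (7) then leaves
$$\frac{\beta^2\mu_2}{2d^2}\nabla^2\Psi(\Sigma)\Big[\sum_e\pi_e\big\{(\Delta^{-1}J_e\Delta^{-1})^{\otimes2}-(SJ_eS)^{\otimes2}\big\}\Big].$$
Viewed as an operator on matrices, $\sum_e\pi_eJ_e^{\otimes2}$ has spectral norm $O(p)$. The tensor in brackets therefore has norm at most
$$Cp\|S\otimes S-\Delta^{-1}\otimes\Delta^{-1}\|_F\le Cp\sqrt n\|S-\Delta^{-1}\|_F.$$
By (5) and (6), the contribution is $O(T/d^{3/2})$.

The other two terms in (9) contribute
$$\frac{\beta\mu_2}{d^2}\sum_i\nabla^2\Psi(\Sigma)[SE_iS\otimes L_i],\qquad L_i=\sum_{j\ne i}\lambda_{ij}SJ_{ij}S,\qquad\|L_i\|_F\le Cd/\sqrt n.$$
Because $\psi$ is unit-free, $\nabla\Psi(\Sigma)[E_i\Sigma+\Sigma E_i]=0$ for all $\Sigma\succ0$. Differentiating this identity gives
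$$\nabla^2\Psi(\Sigma)[(E_i\Sigma+\Sigma E_i)\otimes L_i]=-\nabla\Psi(\Sigma)[E_iL_i+L_iE_i].\tag{10}$$
Write $SE_iS=(E_i\Sigma+\Sigma E_i)/(2\Delta_{ii})+N_i$. The matrices $E_iL_i$ are orthogonal, so by (10) the first summand contributes $O(\sqrt T/d)$. The remainder is
$$N_i=SE_i(S-\Delta^{-1})+(S-\Delta^{-1})E_i\Delta^{-1}-\tfrac12\Delta^{-1}E_i(\Sigma-\Delta^{-1})-\tfrac12(\Sigma-\Delta^{-1})E_i\Delta^{-1}.$$
For any matrices $X_1,X_2$, orthogonality of the $E_iX_2$ gives
$$\Big\|\sum_i(X_1E_iX_2)\otimes L_i\Big\|_F\le\|X_1\|\,\|X_2\|_F\max_i\|L_i\|_F.$$
The same bound holds with the roles of $X_1$ and $X_2$ exchanged. By (6), the $N_i$ contribute $O(T/d^{3/2})$.

**Step 4: pure parts.** These sum to $\sum_ix_{i,m}E_i^{\otimes m}$, where $x_{i,m}=\sum_{j\ne i}\lambda_{ij}b_{ij,m}$ and $b_{ij,m}$ is the coefficient of $E_i^{\otimes m}$ in $\mathcal M_{\{i,j\},m}$.

Replacing $S_{ij}$ by zero changes $\tau(X)$ by $O(|S_{ij}|/d^2)$. After this replacement, a Schur complement in the $2\times2$ block gives the exact identities
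$$\tau(X_e^{\rm in})_{ii}=h_i(a(w,S_{jj})),\qquad\tau(X_e^{\rm cut})_{ii}=h_i(a(w,\xi_j)),\qquad h_i(a)=\frac a{1+S_{ii}a}.$$
This is the reason for the choice of $a(w,s)$. By (8), the term with $X_e^*$ contributes at most $p(C/d)^{m+1}$ to $b_{ij,m}$. Hence
$$|b_{ij,m}-\tilde b_{ij,m}|\le(C/d)^{m+1}(p+|S_{ij}|),\qquad\tilde b_{ij,m}=\mathbb E_*\big[h_i(a(w,\xi_j))^m-h_i(a(w,S_{jj}))^m\big],$$
and $|\tilde b_{ij,m}|\le(C/d)^{m+1}$. On the good event each vertex has $O(d)$ edges, so $\sum_j|\lambda_{ij}-\pi_{ij}|\le Cpd$. Also $\|S\|_F\le C\sqrt n$. The vector $(x_{i,m})_i$ is therefore within Euclidean distance $(C/d)^{m+1}(d+d^2/\sqrt n)$ of $(\sum_j\pi_{ij}\tilde b_{ij,m})_i$.

Let $\varphi_r(s)=\mathbb E_*a(w,s)^r$, which has Lipschitz constant at most $(C/d)^{r+1}$. Expanding $h_i^m$ in powers of $a$ gives, on the good event,
$$\sum_{j\ne i}\pi_{ij}\tilde b_{ij,m}=\sum_{l\ge0}\binom{m+l-1}l(-S_{ii})^l\zeta_{i,m+l},\qquad\zeta_{i,r}=\sum_{j\ne i}\pi_{ij}\big[\mathbb E\varphi_r(\xi_j)-\varphi_r(\bar S_j(u))\big].$$

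We bound the variance and the mean of $\zeta_{i,r}$. Resampling one pair changes $K(u)$ with probability $O(p)$. If both configurations are good, $S$ changes by a matrix of rank at most two and norm $O(1/d)$, so its diagonal changes by $O(1/d)$ in $\ell_1$. The Efron–Stein inequality gives
$$\operatorname{Var}\zeta_{i,r}\le(C/d)^{2r+2}p^2n.$$
Between the last grid point and $u$, no edge is cut except with probability $O(n^{-2})$, and the deterministic term of $K$ moves by $O(n^{-4})$. Thus $|\mathbb E\zeta_{i,r}|\le(C/d)^{r+1}dn^{-2}$. It follows that $\mathbb E\|(\zeta_{i,r})_i\|\le(C/d)^{r+1}d$.

Summing over $l$ gives $\mathbb E\|(x_{i,m})_i\|\le(C/d)^{m+1}(d+d^2/\sqrt n)$. Summing over $m$, the pure parts contribute $O(\sqrt T/d+\sqrt{T/n})$.

**Step 5: the endpoint.** We have shown that
$$|f(1)-f(0)|\le C\Big(\frac{\sqrt T}d+\sqrt{\frac Tn}+\frac T{\sqrt{nd}}+\frac T{d^{3/2}}+\frac{T^{3/2}}{d^2}\Big)=o(1).$$
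Outside a negligible event, $K(1)=\tilde D-\beta P/d$, where $\tilde D=(1+o(1))\Delta$ is diagonal. The matrix $\tilde P=\beta\tilde D^{-1/2}P\tilde D^{-1/2}/d$ is positive semidefinite. Its norm is at most $\beta+o(1)$, because the row sums of $P$ are $\bar d_i+O(p)$.

Rescaling by $\tilde D^{1/2}$ turns $K(1)^{-1}+G$ into $I+\Lambda+G(v)$, where
$$\Lambda=\tilde P(I-\tilde P)^{-1},\qquad v_{ij}=\tilde D_{ii}\tilde D_{jj}v^0_{ij}.$$
Since $\tilde P\preceq\Lambda\preceq C\tilde P$, this pair is admissible. On the exceptional event we give it any admissible value. ∎

**Lemma 5 (Equalising the Variances).** *Let $(\Lambda,v)$ be a fixed admissible pair, and let $\bar v=(1+o(1))\eta/n$ be the average of the $v_e$. If $T^3\ll\min(nd^2,d^3\sqrt n)$, every invariant test satisfies*
$$\mathbb E\bar\Psi(I+\Lambda+G(v))=\mathbb E\bar\Psi(I+\Lambda+G(\bar v))+o(1).$$

*Proof.* Let $\tilde v$ be any point on the segment from $v$ to the constant profile $\bar v$. Put
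$$y_{ij}=\mathbb E\nabla^2\bar\Psi(I+\Lambda+G(\tilde v))[J_{ij}^{\otimes2}],\qquad y_{ii}=0.$$
By (3), the derivative along the segment is $\frac12\sum_e(\bar v-v_e)y_e$. The coefficients are $O(1/(nd))$ and sum to zero, so we may subtract the overall average of the $y_{ij}$ from each $y_e$. As $|y_{ij}-y_{lm}|\le|y_{ij}-y_{lj}|+|y_{jl}-y_{ml}|$, it suffices to show that, uniformly in $l$,
$$\frac1{nd}\sum_{i,j}|y_{lj}-y_{ij}|=o(1).\tag{11}$$

By (5), $\sum_i|y_{il}|\le CT\sqrt n$. The terms with $j\in\{i,l\}$ therefore contribute $O(T/(d\sqrt n))$. Write the rest of (11) as $\sum c_{ij}(y_{lj}-y_{ij})$, with deterministic $c_{ij}=\pm1/(nd)$.

Exchanging the series $i$ and $l$ changes $\Lambda$ by a matrix $N_i$ with $\|N_i\|_F\le C/\sqrt n$. It changes $\tilde v$ by a profile $v^{(i)}$ with $O(n)$ non-zero entries. Thus $\mathcal V_i=\frac12\sum_ev^{(i)}_eJ_e^{\otimes2}$ has norm $O(1/(d\sqrt n))$. By invariance,
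$$y_{lj}=\mathbb E\nabla^2\bar\Psi\big(I+\Lambda+N_i+G(\tilde v+v^{(i)})\big)[J_{ij}^{\otimes2}].$$

Expand this to first order in $v^{(i)}$, using (3). For each $i$, the remainder summed over $j$ is an average of sixth derivatives applied to $\sum_jc_{ij}J_{ij}^{\otimes2}\otimes\mathcal V_i^{\otimes2}$. By (5), the remainders total $O(n(T/(d\sqrt n))^3)$.

Now expand the two remaining terms in powers of $N_i$, around the common point $I+\Lambda+G(\tilde v)$. After $y_{ij}$ is subtracted, the tensors that appear are
$$\sum_{i,j}c_{ij}J_{ij}^{\otimes2}\otimes\mathcal V_i^{\otimes s}\otimes N_i^{\otimes m}/m!,\qquad s\in\{0,1\},\quad m+s\ge1.$$
By orthogonality of the $J_e$, their norms are at most $(C/d)(C/(d\sqrt n))^s(C/\sqrt n)^m/m!$. Applying (5) and summing, we bound the left side of (11) by
$$C\,\frac Td\sqrt{\frac Tn}+\frac C{\sqrt n}\sum_{s=1}^3\Big(\frac Td\Big)^s=o(1).\qquad∎$$

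**Lemma 6 (Inserting One Factor).** *Let $q\in\mathbb R^n$ have independent entries uniform on $\{-\gamma,\gamma\}$. Suppose that $T\to\infty$ and $\nu=nT\gamma^4\to0$. Let $\Sigma\succeq I/2$ have all but $o(n)$ of its eigenvalues equal to $1+o(1)$. Then, up to a negligible error,*
$$\mathbb E\Psi(\Sigma+qq')-\mathbb E\bar\Psi(\Sigma+\gamma^2I+G(\gamma^4))=\frac{\nu^{3/2}}{\sqrt6}\,\mathbb E[\psi(\Sigma^{1/2}U)\mathcal N(U)]+o(\nu^{3/2})+O(e^{-cT}).$$
*Each of the two expectations on the left is $\Psi(\Sigma)+o(1)$.*

*Proof.* The norm of $qq'$ may diverge, so we cannot use the Taylor series of $\Psi$. Instead we write the whitened sample as $U+\tilde qf'$, where $\tilde q=\Sigma^{-1/2}q$ and $f\sim N(0,I_T)$.

Restricting to $\mathcal T=\{\|f\|^2\le2T\}$ costs $e^{-cT}$. The Hermite expansion of the likelihood ratio of a shift then gives
$$\sum_r\frac1{r!}\mathbb E[\psi(\Sigma^{1/2}U)\langle H_r(U),\mathcal M_r\rangle],\qquad\mathcal M_r=\mathbb E[(\tilde qf')^{\otimes r}\mathbf 1_{\mathcal T}].$$
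Odd terms vanish. Let stars denote independent copies. Khintchine's inequality and the Gaussian moment formula give
$$\|\mathcal M_{2m}\|_F^2\le\mathbb E(q'\Sigma^{-1}q^*)^{2m}\;\mathbb E[(f'f^*)^{2m}\mathbf 1_{\mathcal T}]\le((2m-1)!!)^2(4n\gamma^4)^m(2T)^m.$$
Since $((2m-1)!!)^2\le(2m)!$, the term $r=2m$ is at most $(8\nu)^{m/2}$ in absolute value. For $m\le3$, the same calculation with $\mathcal T^c$ shows that removing the indicator costs $O(e^{-cT})$. By Wick's formula and (4),
$$\mathbb E\Psi(\Sigma+qq')=\sum_{m=0}^3\frac1{m!}\nabla^m\Psi(\Sigma)[\mathbb E(qq')^{\otimes m}]+O(\nu^2+e^{-cT}).\tag{12}$$

Let $\mathcal A$ be the derivative in the direction $\gamma^2I$, and let $\mathcal B=\frac12\gamma^4\sum_e\partial_{J_e}^2$. By (5), $\mathcal A^r\mathcal B^s\Psi=O(\nu^{r/2+s})$. The $m$-th derivative of $u\mapsto\mathbb E\bar\Psi(\Sigma+u\gamma^2I+G(u\gamma^4))$ is the expectation of $(\mathcal A+\mathcal B)^m\bar\Psi$. Taylor's theorem gives
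$$\mathbb E\bar\Psi(\Sigma+\gamma^2I+G(\gamma^4))=\big(1+\mathcal A+\tfrac12\mathcal A^2+\mathcal B+\tfrac16\mathcal A^3+\mathcal A\mathcal B\big)\Psi(\Sigma)+O(\nu^2).\tag{13}$$
The matrices $qq'-\gamma^2I$ and $G(\gamma^4)$ have the same first two moments. Up to the stated errors, (12) minus (13) is therefore $\frac16\nabla^3\Psi(\Sigma)[\mathcal M]$, where
$$\mathcal M=\mathbb E(qq'-\gamma^2I)^{\otimes3}=\gamma^6\sum_{i,j,l\text{ distinct}}J_{ij}\otimes J_{jl}\otimes J_{li}.$$

As an element of $(\mathbb R^n)^{\otimes6}$, the tensor $\mathcal M$ is invariant under signed permutations of the coordinates. Its Gram matrix in each of the six slots is thus a multiple of the identity. Applying $\Sigma^{-1/2}-I$ to one slot multiplies its norm by $\|\Sigma^{-1/2}-I\|_F/\sqrt n=o(1)$. By telescoping, replacing $\tilde{\mathcal M}$ by $\mathcal M$ in (4) costs $o(\nu^{3/2})$.

Terms with a repeated time index cost $O(\nu^{3/2}/\sqrt T)$. The remaining terms of $\frac1{48}\langle H_6(U),\mathcal M\otimes I_T^{\otimes3}\rangle$ sum to $\nu^{3/2}\mathcal N(U)/\sqrt6$. The last assertion follows from (12) and (13). ∎

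**Proof of Theorem 1.** Lemma 4 applies because $T=o(d)$. By (3) and (5), shrinking $v$ to zero changes $\mathbb E\bar\Psi(I+\Lambda+G(v))$ by at most $CT(\sum_ev_e^2)^{1/2}=O(T/d)$. Take $\Sigma^\circ=I+\Lambda$. All its communalities are of order $1/n$, which determines $\kappa_0$. ∎

**Proof of Theorems 2(a) and 3(a).** For Theorem 3(a) we argue along subsequences. Theorem 1 covers $T=o(d)$, so we may assume $T\ge cd$, which forces $R\to\infty$. We may also replace $R$ by $\lfloor\min(R,d)\rfloor$, since this only shrinks the null class. In both theorems we then have
$$1\ll R\le d,\qquad Rd\ll n,\qquad cd\le T\ll d^{4/3},\qquad\sqrt{(T\eta)^3/(6R)}\to\delta\in[0,\infty).$$
In particular $T=O(dR^{1/3})$ and $R\ll\sqrt n$, so Lemmas 4 and 5 apply. We condition on $(\Lambda,v)$. All estimates below are uniform over admissible pairs.

Put $R'=R-k$ and $\gamma^4=\bar v/R'$. Let $q_s$ and $G_s$, for $s\le R'$, be independent copies of $q$ and $G(\gamma^4)$. Define
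$$y_r=\mathbb E\bar\Psi\Big(I+\Lambda+\sum_{s\le r}(q_sq_s'-\gamma^2I)+\sum_{s>r}G_s\Big).$$
By Lemmas 4 and 5, the power is the average of $y_0$ plus $o(1)$. We have $1/n\ll R'\gamma^2\ll1$, so the matrix in $y_{R'}$ belongs to $\mathcal F_R(2)$. Thus $y_{R'}$ is at most the size.

Apply Lemma 6 conditionally, with
$$\Sigma_r=(1-r\gamma^2)I+\Lambda+\sum_{s<r}q_sq_s'+\sum_{s>r}G_s.$$
Outside a negligible event, $\Sigma_r$ is the identity plus a positive semidefinite matrix of rank at most $R$ plus a matrix of norm $o(1)$. The hypotheses of the lemma therefore hold. Also $\nu=(1+o(1))T\eta/R'$, so $R'\nu^{3/2}/\sqrt6\to\delta$, and $Re^{-cT}\to0$. Uniformly in $r$,
$$R'(y_{r-1}-y_r)=-\delta\,\mathbb E[\psi(\Sigma_r^{1/2}U)\mathcal N(U)]+o(1),\qquad\mathbb E\psi(\Sigma_r^{1/2}U)=y_r+o(1).$$
If $\delta=0$, summing over $r$ proves Theorem 3(a).

Suppose $\delta>0$. Let $\mathcal I=\Phi'\circ\Phi^{-1}$, extended continuously to $[0,1]$. If $\mathcal N_0$ is standard normal and $\psi$ is any random variable in $[0,1]$, the Neyman–Pearson argument gives $-\mathbb E[\psi\mathcal N_0]\le\mathcal I(\mathbb E\psi)$. By Lemma 3, $\mathcal N(U)$ can be coupled with $\mathcal N_0$ so that they differ by $o(1)$ in $L^1$. Hence
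$$y_{r-1}-y_r\le\frac\delta{R'}\big(\mathcal I(y_r)+o(1)\big).$$
Fix $\zeta>0$. By uniform continuity of $\mathcal I$, for large $n$ and all $r$,
$$\int_{y_r}^{y_{r-1}}\frac{dx}{\mathcal I(x)+\zeta}\le\frac\delta{R'}.$$
Sum over $r$, let $n\to\infty$, and then let $\zeta\to0$. Since $1/\mathcal I$ is the derivative of $\Phi^{-1}$, we obtain $\limsup y_0\le\Phi(\Phi^{-1}(\alpha)+\delta)$. ∎

### A.3 The Tests

In every case considered $T\gg\log n$. After Step 1 of Algorithm 1 we therefore have $T_1/T\to1$, and we write $T$ for $T_1$. Given the discarded periods, the remaining observations are i.i.d. $N(0,\Gamma)$. Chi-squared tail bounds give $\max_i|\Gamma_{ii}-1|=o(1)$ with probability tending to one, uniformly in the original covariance matrix. Put
$$M=\operatorname{off}(\Gamma),\quad a_m=\operatorname{tr}M^m,\quad s_3=\sum_{i,j}M_{ij}^3,\quad\rho=\max_{i,j}|M_{ij}|,\quad\omega=(n/T)^{3/2}.$$
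Let $\hat s_3$ be the average of $\sum_{i,j}[V_r]_{ij}[V_s]_{ij}[V_t]_{ij}$ over distinct periods. The statements below hold along arbitrary sequences of covariance matrices, and hence uniformly.

**Lemma 7.** *Suppose $n,T\to\infty$ and $\max_i|\Gamma_{ii}-1|\to0$. Write the sample as $\Gamma^{1/2}U$. Then:*

*(i) $\hat a_2=a_2+O_P\big(n/T+(1+a_2)/\sqrt T\big)$.*

*(ii) If $1+\omega+\operatorname{tr}|M|^3=O(x)$ and $a_2=o(Tx^{2/3})$, then $\hat a_3=a_3+\sqrt6\,\omega\mathcal N(U)+o_P(x)$.*

*(iii) $\hat s_3=s_3+O_P\big((1+a_2)(\rho/\sqrt T+1/T)+n/T^{3/2}\big)$.*

*Proof.* All three statistics are unbiased U-statistics. The $j$-th term of the Hoeffding decomposition has standard deviation $O(T^{-j/2}\|h_j\|_2)$. Here $h_j$ is the completely degenerate projection of the conditional mean of the kernel given $Y_1,\dots,Y_j$.

For any matrix $N$, the standard deviation of $Y_1'NY_1$ and the $L^6$ norm of $Y_1'NY_2$ are $O(\|\Gamma^{1/2}N\Gamma^{1/2}\|_F)$. This Frobenius norm is at most $\|\Gamma\|\|N\|_F$. If $N$ is orthogonal, it is also at most $\|\Gamma\|_F=O(\sqrt{n+a_2})$.

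The diagonal part of $Y_tY_t'$ is the average of $OY_tY_t'O$ over diagonal sign matrices $O$. Consequently $\operatorname{tr}V_1V_2$, $\operatorname{tr}V_1V_2M$ and $\operatorname{tr}V_1V_2V_3$ are signed averages, of total mass at most eight, of the respective products
$$(Y_1'O_1Y_2)^2,\qquad(Y_1'O_1Y_2)(Y_2'O_2MO_3Y_1),\qquad(Y_1'O_1Y_2)(Y_2'O_2Y_3)(Y_3'O_3Y_1).$$

For (i), Hölder's inequality gives $\|h_1\|_2=O(\|\Gamma\|\sqrt{a_2})=O(1+a_2)$ and $\|h_2\|_2=O(n+a_2)$.

For (ii), we have $\|h_1\|_2=O(\|\Gamma\|\|M^2\|_F)=O(x)$ and $\|h_2\|_2=O(\|\Gamma\|\sqrt{a_2(n+a_2)})=o(Tx)$. For the third term, both $|\sqrt\lambda-1|$ and $(\sqrt\lambda-1)^2$ are at most $|\lambda-1|$, so
$$\|\Gamma^{1/2}O\Gamma^{1/2}-O\|_F\le3\|\Gamma-I\|_F.$$
Replacing the sample by $U$ thus changes the kernel by $O(\|\Gamma-I\|_F(n+a_2))=o(T^{3/2}x)$ in $L^2$. The kernel evaluated at $U$ is completely degenerate, and its U-statistic is $(1+o(1))\sqrt6\,\omega\mathcal N(U)$.

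For (iii), $\|h_1\|_2=O(\|\Gamma\|\rho\sqrt{a_2})$. The conditional mean given $Y_1,Y_2$ is $Y_1'NY_1$ with $N=\operatorname{diag}(Y_2)M\operatorname{diag}(Y_2)$. Its conditional variance given $Y_2$ yields $\|h_2\|_2=O(\|\Gamma\|\sqrt{a_2})$. The kernel itself is $(\sum_iy_i)^2-\sum_iy_i^2$, where $y_i=Y_{i1}Y_{i2}Y_{i3}$. Since $\mathbb E(\sum_iy_i)^2=\sum_{i,j}\Gamma_{ij}^3$, Gaussian hypercontractivity gives $\|h_3\|_2=O(n+a_2)$. ∎

**Lemma 8.** *Under the network model, with probability tending to one,*
$$\|\Gamma\|\le C,\qquad\rho\le C/d,\qquad s_3\ge cn/d^2,\qquad a_2=(1+o(1))n\eta.$$

*Proof.* With high probability all degrees are $(1+o(1))\bar d_i$. Put $N=D^{-1/2}AD^{-1/2}$ and
$$\Sigma=(I-\beta N)^{-1}=I+\beta N+\beta^2N\Sigma N.$$
We have $\|\Sigma\|\le1/(1-\beta)$, and the rows of $N$ have squared norm $O(1/d)$. All entries of $\Sigma-I$ are therefore $O(1/d)$, and $\Gamma_{ij}=(1+o(1))\Sigma_{ij}$ uniformly. This gives the first two claims.

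The Neumann series shows that $\Sigma_{ij}\ge\beta N_{ij}\ge0$. There are at least $cnd$ edges, which gives the third claim.

Counting closed walks gives $\mathbb E\operatorname{tr}A^4=O(d^4+nd^2)$. Hence $\|N\Sigma N\|_F^2\le C\operatorname{tr}N^4=O_P(1+n/d^2)=o_P(n/d)$. Finally, $\beta^2\|N\|_F^2=(1+o_P(1))n\eta$ by Chebyshev's inequality. ∎

**Proof of Theorems 2(b) and 3(b).** First suppose that $T\ge cdR^{1/3}$ and $T\gg d$, so that $R=o(T^3)$.

Under $\mathcal F_R$, take $b$ from Lemma 1 and put $x=1+b+\omega$. Lemma 1 shows that Lemma 7(ii) applies. Together with Lemma 7(i), it also gives
$$R^{-1/2}\max(\hat a_2,0)^{3/2}\le(1+\varepsilon/4)b+O_P(\omega/\sqrt R)+o_P(x).$$
Using the lower bound on $a_3$ in Lemma 1, we obtain
$$W\le-\varepsilon b/4-2-\sqrt6\,\omega\mathcal N(U)+O_P(\omega/\sqrt R)+o_P(1+b+\omega).$$
The first two terms absorb $o_P(1+b)$. By Lemma 3, the size is at most $\alpha+o(1)$ if $z=z_\alpha$ and $R\to\infty$. It tends to zero if $z\to\infty$, whether or not $R$ diverges.

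Under the network, put $b=a_2^{3/2}/\sqrt R$. As $R=o(a_2)$ and $\|\Gamma\|\le C$, both $R$ and $\operatorname{tr}|M|^3=O(a_2)$ are $o(b)$. As $T\gg d$, Lemma 7(i) gives $\hat a_2/a_2\to1$ in probability. Lemma 7(ii) then yields
$$W=(1-\varepsilon)b-\sqrt6\,\omega\mathcal N(U)+o_P(b+\omega).\tag{14}$$
By Lemma 8, $b/(\sqrt6\,\omega)=(1+o_P(1))\sqrt{(T\eta)^3/(6R)}$. This proves Theorem 2(b), and a diagonal argument allows $\varepsilon\to0$.

If $T\gg dR^{1/3}$, then $b/\omega\to\infty$, and the test is consistent when $z\to\infty$ slowly enough. This proves the second assertion of Theorem 3(b), and the first when $R\le d$. For later use, note that consistency required only $\|\Gamma\|=O(1)$ and $a_2\asymp n/d$.

It remains to treat $R>d$ with $T\gg d^{4/3}$. Put $\bar a=\max(\hat a_2,0)+n/T+1$, and reject when
$$\hat s_3>z\,\hat b,\qquad\hat b=\sqrt R\,\bar a^{3/2}/n+\bar a/T+n/T^{3/2}.$$
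Under $\mathcal F_R(\kappa)$, write $\Gamma=\Omega+\Lambda$. Then
$$\rho\le\max_i\Lambda_{ii}\le2\kappa\operatorname{tr}\Lambda/n\le2\kappa\sqrt R\,\|\Lambda\|_F/n.$$
It follows that $\|\Lambda\|_F^2\le a_2+4\kappa^2R\|\Lambda\|_F^2/n$. As $R=o(n)$, we obtain $\rho=O(\sqrt{Ra_2}/n)$. Lemma 7(i) gives $1+a_2=O_P(\bar a)$. Since $|s_3|\le\rho a_2$, Lemma 7(iii) gives $\hat s_3=O_P(\hat b)$.

Under the network, Lemmas 7 and 8 give $\hat s_3\ge cn/d^2$ with high probability. They also give $\hat b=o_P(n/d^2)$, because $Rd\ll n$ and $T\gg d^{4/3}$. The test is consistent when $z\to\infty$ slowly enough. ∎

**Proof of Lemma 1.** Let $\Lambda_0$ be the diagonal part of $\Lambda$, so that $M=\Lambda-\Lambda_0$. The first bound follows from $\operatorname{tr}M^2\le\operatorname{tr}\Lambda^2$ and Hölder's inequality. The second follows from $\operatorname{tr}\Lambda_0^3\le b$ and the triangle inequality for the Schatten 3-norm. Finally,
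$$\operatorname{tr}M^3=b-3\operatorname{tr}(\Lambda_0\Lambda^2)+2\operatorname{tr}\Lambda_0^3\ge b-4\operatorname{tr}\Lambda^2,$$
and each of the at most $R$ non-zero eigenvalues of $\Lambda$ satisfies $4\lambda^2\le\varepsilon\lambda^3/2+38/\varepsilon^2$. ∎

**Proof of Theorem 4.** Split the series at random into halves $\mathcal J$ and $\mathcal K$. Let $H$ be the matrix of the first $r$ observations on $\mathcal J$, and put $g_t=H'Y_{\mathcal J,t}$ for $t>r$. Multiply the remaining data on $\mathcal K$ on the right by an orthonormal basis of the orthogonal complement of the row space of $(g_{r+1},\dots,g_T)$. Given the graph, the split, $H$ and the $g_t$, this produces $T-2r$ i.i.d. centred Gaussian vectors with covariance
$$\tilde\Sigma=\operatorname{Cov}(Y_{\mathcal K,t}\mid g_t).$$
Apply the triangle test to them, with $z\to\infty$ slowly.

Under the null, the idiosyncratic terms in $\mathcal K$ are independent of the factors and of $g_t$. Hence $\tilde\Sigma$ is again an exact factor model with at most $R$ factors, and the size tends to zero.

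Under the alternative, $Q_{\mathcal J}'Q_{\mathcal J}\succeq cnI_r/4$ with high probability. Moreover, $\|H\|=O_P(\sqrt n)$ and
$$H'Q_{\mathcal J}=(F_1,\dots,F_r)'Q_{\mathcal J}'Q_{\mathcal J}+O_P(\sqrt n).$$
Thus $\Pi=Q_{\mathcal K}(H'Q_{\mathcal J})^{-1}H'$ has norm $O_P(1)$. The vector $\Pi Y_{\mathcal J,t}$ is a linear function of $g_t$, and
$$Y_{\mathcal K,t}-\Pi Y_{\mathcal J,t}=\epsilon_{\mathcal K,t}-\Pi\epsilon_{\mathcal J,t}.$$
It follows that $\|\tilde\Sigma\|=O_P(1)$. The smallest eigenvalue of $\tilde\Sigma$ is bounded away from zero, since this holds for the covariance matrix of $Y_t$.

The difference $\tilde\Sigma-\operatorname{Cov}(\epsilon_{\mathcal K,t})$ has rank at most $2r$, and hence Frobenius norm $O_P(1)$. The set $\mathcal K$ contains of order $nd$ edges, so the proof of Lemma 8 gives $\|\operatorname{off}(\tilde\Sigma)\|_F^2\asymp n/d$ in probability. These are the properties used in (14), and the power tends to one. ∎
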